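# Decoherence of controlled qubits: Sharp bounds in a random matrix environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far decoherence in the random matrix model of Pineda, Gorin and Seligman can be reduced by acting on the qubits alone. The coupling $\lambda$ is small in units of the level spacing, the spectrum of the environment has constant mean density, and its dimension tends to infinity at fixed open-loop control. For every control and every pure initial state, the loss of average purity reaches order $\lambda^{3/2}$ for unitary level statistics, $\lambda^{4/3}$ for orthogonal statistics and $\lambda$ for independent levels. For one qubit, an eigenstate of a suitable static Hamiltonian stays within a constant factor of these bounds forever. For an entangled pair with a spectator qubit or separate environments, we attain them up to time $1/\lambda$. If purity is needed only at one prescribed time, however late, five pulses per coupled qubit and a switched splitting reduce the loss to $O(\lambda^2)$ in the unitary case. No smaller order holds uniformly in that time.

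## 1. Introduction

A well isolated qubit may decohere mainly through a near environment whose levels can be resolved during the experiment. Pineda, Gorin and Seligman [1] modelled such an environment and its coupling by random matrices; see also [2]. In linear response they found that, beyond the Heisenberg time, the loss of purity typically grows like $\lambda^2t^2$. A level splitting $\Delta$ in the qubit slows this down, to $\lambda^2t$ for an eigenstate at large $\Delta$. They left time-dependent operations as an open problem. This raises the question of how much can be gained with the best possible qubit Hamiltonian.

Several partial answers are known. For a separable coupling, Carrera, Gorin and Seligman [3] observed incomplete relaxation numerically, and saw that level repulsion protects a qubit with small splitting. For splittings far above the level spacing, Crowley and Chandran [4] obtained a long-time loss of order $\lambda$ from a model of two-level resonances. Plateaus also occur in fidelity decay when the diagonal of the perturbation vanishes [5, 6], and in spin echoes under pure dephasing [7, 8]. For Gaussian dephasing, Khodjasteh, Erdélyi and Viola [9] proved lower bounds for pulse sequences with a minimal pulse separation, and long-time plateaus were designed in [10]. We know of no earlier lower bound for the model of [1] that covers all controls.

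We determine the optimal loss up to constant factors. Let $\beta$ be the exponent of level repulsion, with $\beta=0$ for independent levels, and take the mean level spacing as the unit of energy. For small $\lambda$ and a large environment, the smallest purity loss that one qubit can maintain throughout $[0,T]$, $T\ge1$, is of order
$$\Lambda(T)=\lambda^2\,\min(T,1/\lambda)^{2/(\beta+2)}.\tag{1}$$
The lower bound allows every control that is independent of the realization and of the size of the environment. It needs no restriction on field strength or pulse separation, and it also holds for entangled pairs. The upper bound for one qubit includes $T=\infty$. For pairs we prove it up to $T=1/\lambda$, and then treat storage until an arbitrary prescribed time.

The main tool is a bound on the remainder of the Born series that is uniform in the dimension and in the control. We obtain it with the dyadic "sewing" argument of Feyel, de La Pradelle and Mokobodzki [11]. Related estimates for random Schrödinger operators appear in [12].

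Section 2 sets up the model and states this bound. Section 3 treats one qubit, section 4 two qubits, and section 5 concurrence. Section 6 lists what remains open. The technical estimates are proved in the appendices.

## 2. General considerations

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line. We assume $0<\lambda\le c_0$, where $c_0$ is a sufficiently small absolute constant.

### 2.1. The model for one qubit

On $\mathbb C^2\otimes\mathbb C^N$, with $N\ge3$, consider
$$H(t)=H_1(t)+H_{\rm e}+\lambda V .$$
As in [1], $V$ is a GUE or GOE matrix with $\langle V_{ab}V_{cd}\rangle=\delta_{ad}\delta_{bc}+\chi_{\rm GOE}\,\delta_{ac}\delta_{bd}$. It is independent of $H_{\rm e}={\rm diag}(E_j)$.

The form factor used in [1] presupposes a constant mean level density. We realize this by setting $E_j=N\theta_j/2\pi$. The $\theta_j\in[-\pi,\pi)$ are the eigenphases of the circular unitary ($\beta=2$) or orthogonal ($\beta=1$) ensemble, or are independent and uniform ($\beta=0$). The Heisenberg time is then $2\pi$. Either ensemble for $V$ may be combined with any $\beta$.

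A *control* is any deterministic measurable function $u:[0,\infty)\to U(2)$. It defines the evolution
$$U(t)=u(t)\tilde U(t),\qquad i\,\partial_t\tilde U=(H_{\rm e}+\lambda\,u^\dagger Vu)\,\tilde U,\qquad \tilde U(0)=1 .$$
A Hamiltonian $H_1(t)$ corresponds to $i\dot u=H_1u$, and an instantaneous pulse to a jump of $u$. The control may depend on $\lambda$, $\beta$, $T$ and the initial state.

"For large $N$" means above a threshold that depends on these data and on the control. This order of limits matters, because at fixed $N$ sufficiently fast decoupling removes decoherence altogether [13]. Our upper bounds hold for every $N$.

### 2.2. The model for two qubits

We use two configurations from [1], always with a pure initial state of the pair. In the *spectator* configuration the second qubit is coupled to nothing. With *separate environments*, each qubit has its own control and its own independent copy of the environment, with the same $\lambda$ and $\beta$.

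### 2.3. The measures

We take the environment to be maximally mixed initially. For the reduced state $\rho(t)$ of the qubits, set
$$P(t)={\rm tr}\,\rho(t)^2,\qquad \varepsilon(t)=1-\langle P(t)\rangle .$$
Using a random pure environment state $\psi_{\rm e}$, as in [1], changes $\varepsilon$ by $O(1/N)$ uniformly in $t$ and $u$. Indeed, each entry of $\rho$ is then $\langle\psi_{\rm e}|A|\psi_{\rm e}\rangle$ for a contraction $A$, and has variance at most $1/(N+1)$.

For random operators on $\mathbb C^2\otimes\mathbb C^N$ we use the norms
$$\|A\|_p=\big\langle N^{-1}{\rm tr}\,(A^\dagger A)^{p/2}\big\rangle^{1/p}.$$
They are unitarily invariant and obey Hölder's inequality. For vectors and matrices of fixed size, $|\cdot|$ is the Euclidean norm.

Let $w$ be a qubit unitary and $O_{\rm e}$ any random operator on the environment. For every pure initial state $\psi$, with or without a spectator,
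$$\|U(t)-w\otimes O_{\rm e}\|_2\le\delta\quad\Longrightarrow\quad\varepsilon(t)\le2\delta^2.\tag{2}$$
To see this, note that the projector orthogonal to $w\psi$ annihilates the contribution of $w\otimes O_{\rm e}$. The mean infidelity with $w\psi$ is therefore at most $\delta^2$, and purity is at least the squared fidelity.

### 2.4. Echo dynamics beyond linear response

Split $V$ into $2\times2$ blocks labelled by the levels of the environment. Let $V_j$ be the diagonal blocks and $W_{kj}$, $k\ne j$, the others. In contrast to [1], we include the $V_j$ in the unperturbed dynamics:
$$i\dot v_j=\lambda\,u^\dagger V_ju\,v_j,\quad v_j(0)=1,\qquad u_j=uv_j,\qquad U_0(t)=\bigoplus_je^{-iE_jt}u_j(t).$$
The echo operator $M=U_0^\dagger U$ obeys $i\dot M=\lambda\tilde WM$, where
$$\tilde W_{kj}(t)=e^{i(E_k-E_j)t}\,u_k^\dagger W_{kj}u_j,\qquad \tilde W_{jj}=0 .$$
Its first Born term is $X(t)=-i\lambda\int_0^t\tilde W$.

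Define the even function $r$ by $N^{-1}\langle\sum_{j\ne k}g(E_k-E_j)\rangle=\int rg$, and put $m(\omega)=\min(1,|\omega|^\beta)$. By Appendix B,
$$r\le Cm,\qquad \lim_{N\to\infty}r(\omega)\ge c\,m(\omega).\tag{3}$$
Transitions during a time interval $I$ are therefore measured by
$$\mathcal N_I[g]=\int m(\omega)\Big|\int_Ie^{i\omega t}g(t)\,dt\Big|^2d\omega .$$

Next we assign a cost to the control on $[0,T]$. For $\beta=1,2$, let $p_\beta$ be the probability density with Fourier transform $e^{-|\omega|^\beta}$, and set $p_0=0$. Let $\mathcal R(t)$ be the map $A\mapsto u(t)^\dagger Au(t)$ on $2\times2$ matrices. Define
$$D[g]=\int_0^T\!\!\int_0^Tp_\beta(x-y)\,|g(x)-g(y)|^2\,dx\,dy,\qquad Q=D[\mathcal R]+B(T),$$
where $B(T)=T$, $\log(1+T)$, $1$ for $\beta=0,1,2$ respectively. The Cauchy and Gaussian densities satisfy
$$\int p_\beta(x)\min(1,L^2x^2)\,dx\le CL^\beta .\tag{4}$$
Hence, if $\mathcal R$ has Lipschitz constant $C\Delta$,
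$$Q\le C\,[\,T\Delta^\beta+B(T)\,].\tag{5}$$

The following two statements are proved in Appendix A.

**Lemma 1.** *Let $1\le T\le1/\lambda$ and $j\ne k$, and let $|0\rangle,|1\rangle$ be any orthonormal basis. Let $\mathcal F(t)$ be the map $A\mapsto u_k^\dagger Au_j$, and put $f(t)=u_k|1\rangle\langle0|u_j^\dagger$. For every interval $I\subset[0,T]$,*
$$\mathcal N_I[f]\le\mathcal N_I[\mathcal F]\le C(1+|V_j|+|V_k|)^2\,Q.\tag{6}$$
*If $\lambda T\le c_0$, then also*
$$\langle\mathcal N_{[0,T]}[f]\rangle\ge cQ.\tag{7}$$

**Proposition 1.** *Let $1\le T\le1/\lambda$. For every control, every $N$ and all $t\le T$,*
$$\|M(t)-1\|_2\le C\lambda\sqrt Q,\qquad\|M(t)-1-X(t)\|_2\le C\lambda^2T\sqrt Q .$$

## 3. One qubit decoherence

The exponent in (1) can be guessed from the linear response formula of [1]. For an eigenstate, the diagonal blocks cause a loss of order $\lambda^2/\Delta^2$. Transitions between levels add $\lambda^2T\Delta^\beta$, and the two terms balance at $\Delta=T^{-1/(\beta+2)}$. We now show that no time dependence does better, and that the growth stops at $T\sim1/\lambda$.

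**Theorem 1.** *Let $1\le T\le\infty$.*

*(a) For every control and every pure initial state, $\sup_{t\le T}\varepsilon(t)\ge c\Lambda(T)$ for large $N$.*

*(b) Let $H_1=\Delta\sigma_z/2$ with $\Delta=\min(T,1/\lambda)^{-1/(\beta+2)}$. If the initial state is an eigenstate of $H_1$, then $\sup_{t\le T}\varepsilon(t)\le C\Lambda(T)$.*

### 3.1. The lower bound

The supremum increases with $T$, so we may assume $1\le T\le c_0/\lambda$. Call the initial state $|0\rangle$, and put
$$\mathcal E=M-1-X,\qquad\eta(t)=\varepsilon(t)+\lambda^4T^2Q .$$

*From purity to amplitudes.* Fix a realization and a time $t\le T$. Let $q$ be the smaller eigenvalue of $\rho(t)$ and $\xi$ a corresponding unit eigenvector. Put $\xi_k=u_k^\dagger\xi$ and $a_k=|\langle\xi_k|0\rangle|$. Then
$$1-P\ge q=\frac1N\sum_{k,j}|\langle\xi_k|M_{kj}|0\rangle|^2.\tag{8}$$
Since $M_{kk}=1+\mathcal E_{kk}$, the terms with $j=k$ and Proposition 1 give
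$$\frac1N\sum_k\langle a_k^2\rangle\le C\eta(t).\tag{9}$$

Up to a phase, $\xi_k$ is within $\sqrt2\,a_k$ of $|1\rangle$. Moreover, unitarity gives $\sum_j|\langle\zeta|M_{kj}|0\rangle|^2\le|\zeta|^2$ for every vector $\zeta$. The average of the sum in (8) therefore remains at most $C\eta(t)$ if we replace $\xi_k$ by $|1\rangle$, and then $M_{kj}$ by $X_{kj}$. Averaging over $W$ yields
$$\lambda^2\int r(\omega)\Big\langle\Big|\int_0^te^{i\omega\tau}f(\tau)\,d\tau\Big|^2\Big\rangle d\omega\le C\eta(t).\tag{10}$$

For the same reason, $A(t)=\langle1|u_k^\dagger u_j|0\rangle$ obeys $|A|\le a_j+\sqrt2\,a_k$. Its distribution is the same for all pairs $j\ne k$, so (9) gives
$$\langle|A(t)|^2\rangle\le C\eta(t).\tag{11}$$

*The cost of fast control.* Take $t=T$ in (10). The average inside the integral does not depend on $N$. By (3), (7) and Fatou's lemma, the left side is at least $c\lambda^2Q$ for large $N$. For small $c_0$, the term $\lambda^4T^2Q$ can be absorbed. Thus
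$$\varepsilon(T)\ge c\lambda^2Q\qquad(1\le T\le c_0/\lambda).\tag{12}$$
This proves (a) for $\beta=0$. In general it shows that $\eta(t)\le C\varepsilon_*$, where $\varepsilon_*=\sup_{t\le T}\varepsilon(t)$.

*The cost of slow control.* We have $A(0)=0$ and $\dot A=-i\lambda g$, with
$$g(t)=\langle1|u_k^\dagger(V_j-V_k)u_j|0\rangle={\rm tr}\,[f(t)^\dagger(V_j-V_k)] .$$
In both ensembles, $\langle|\langle y|V_j|x\rangle|^2\rangle\ge1$ for fixed unit vectors $x,y$. Also $|u_j-u|\le\lambda T|V_j|$. Hence $\langle|g(t)|^2\rangle^{1/2}\ge\sqrt2-Cc_0\ge1$.

Let a hat denote the Fourier transform over $[0,T]$. Integration by parts gives
$$\lambda\hat g(\omega)=ie^{i\omega T}A(T)+\omega\hat A(\omega).$$
Fix $\omega_0\in(0,1]$. For $|\omega|\le\omega_0$ we use this identity together with (11). For $|\omega|>\omega_0$ we use $m\ge\omega_0^\beta$ and
$$\langle\mathcal N_{[0,T]}[g]\rangle\le CQ\le C\varepsilon_*/\lambda^2,$$
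which follows from (6) and (12). Plancherel's identity then gives
$$2\pi T\le\int\langle|\hat g|^2\rangle\le C\,\frac{\varepsilon_*}{\lambda^2}\,\big(\omega_0+\omega_0^2T+\omega_0^{-\beta}\big).$$
The choice $\omega_0=T^{-1/(\beta+2)}$ yields $\varepsilon_*\ge c\lambda^2T^{2/(\beta+2)}$. This proves (a). ∎

### 3.2. The static splitting

Let $H_1=\Delta\sigma_z/2$ with $\lambda\le\Delta\le1$. For a Hermitian $2\times2$ matrix $b$, choose $s(b)\in SU(2)$ that diagonalizes $\sigma_z/2+b$. We take $s$ measurable, dependent only on the traceless part of $b$, and smooth near zero, with
$$s(b)=1+\begin{pmatrix}0&-b_{01}\\ b_{10}&0\end{pmatrix}+O(|b|^2).\tag{13}$$
Put $s_j=s(\lambda V_j/\Delta)$. For integers $n\ge1$, put
$$\delta_n^2=\lambda\Delta^\beta+\lambda^2B(1/\lambda)+(\lambda/\Delta)^{2n+2}.$$

**Proposition 2.** *For every $t\ge0$ there are random diagonal $2\times2$ contractions $d_j(t)$ such that*
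$$\Big\|e^{-iHt}-\bigoplus_js_j\,d_j(t)\,s_j^\dagger\Big\|_2\le C_n\delta_n .$$

*Proof.* Let $H_0$ be $H$ with the blocks $W_{kj}$ removed. By (5) and Proposition 1,
$$\|e^{-iHt}-e^{-iH_0t}\|_2\le C\delta_n\qquad(t\le1/\lambda).$$
Let $x$ and $y$ run over the eigenvalues of $H$ and $H_0$, with eigenvectors $|x\rangle$ and $|y\rangle$. For any function $\varphi$, possibly random,
$$\|\varphi(H)-\varphi(H_0)\|_2^2=\frac1N\Big\langle\sum_{x,y}|\varphi(x)-\varphi(y)|^2\,|\langle x|y\rangle|^2\Big\rangle .$$
The mean of $|e^{-ixt}-e^{-iyt}|^2$ over $t\in[0,1/\lambda]$ is at least $c\min(1,(x-y)^2/\lambda^2)$. Therefore
$$\|\varphi(H)-\varphi(H_0)\|_2\le C\delta_n\tag{14}$$
whenever $|\varphi|\le1$ and $\varphi$ has Lipschitz constant at most $2/\lambda$.

Call an eigenvalue of $H_0$ *isolated* if no other lies within distance $\lambda$, counting multiplicity. The two eigenvalues of block $j$ lie within $\lambda|V_j|$ of $E_j\pm\Delta/2$. Isolation can fail in two ways.

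- The two eigenvalues of one block are close. This requires $1+2|V_j|\ge\Delta/\lambda$, which has probability at most $C_n(\lambda/\Delta)^{2n+2}$.
- Eigenvalues of blocks $j\ne k$ are close. Given $V_j$ and $V_k$, the difference $E_k-E_j$ must then lie in one of four intervals of length $2\lambda$, all within $\Delta+\lambda(1+|V_j|+|V_k|)$ of zero. By (3), the mean number of such pairs is at most $CN\lambda\Delta^\beta$.

So the mean number of eigenvalues that are not isolated is at most $C_nN\delta_n^2$.

Let $\Sigma$ be a matrix of signs, diagonal in the eigenbasis of $H_0$ given by the $s_j$. By linear interpolation, choose $\varphi$ as in (14) that takes the corresponding sign at every isolated eigenvalue. Then $\|\Sigma-\varphi(H)\|_2\le C_n\delta_n$. Since $\varphi(H)$ is conserved,
$$\|e^{-iHt}-\Sigma e^{-iHt}\Sigma\|_2\le C_n\delta_n\qquad\text{for all }t .$$
Averaging over the signs turns the second operator into the diagonal part of $e^{-iHt}$ in this basis, which has the stated form. ∎

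We can now prove Theorem 1(b). For any diagonal contraction $d_j$, the off-diagonal entries of $s_jd_js_j^\dagger$ are at most $C\lambda|V_j|/\Delta$. Also, $\varepsilon$ is at most twice the mean probability that the qubit has flipped.

If $T\le1/\lambda$, we compare $U$ with $U_0$, whose blocks have this form, using Proposition 1 and (5). If $T>1/\lambda$, we use Proposition 2 with $n=1$. With $T_*=\min(T,1/\lambda)$, both cases give
$$\sup_{t\le T}\varepsilon(t)\le C\lambda^2\,[\,\Delta^{-2}+T_*\Delta^\beta+B(T_*)\,].$$
The stated value of $\Delta$ completes the proof. ∎

In particular, the exponentiated formula of [1], whose limiting purity is $1/2$, cannot be extended to arbitrarily weak coupling. The fast limit of [1] is not optimal either when levels repel. A splitting $\Delta\ge1$ has $Q\ge cT$, so by (12) its loss reaches order $\lambda$.

## 4. Two qubit decoherence

### 4.1. The spectator Hamiltonian

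**Theorem 2.** *The lower bound of Theorem 1(a) holds for every pure state in the spectator configuration. For $1\le T\le1/\lambda$, there is a control with $\sup_{t\le T}\varepsilon(t)\le C\Lambda(T)$ for all these states.*

*Proof.* Write the state in Schmidt form as $\cos\theta\,|00\rangle+\sin\theta\,|11\rangle$ with $\cos^2\theta\ge1/2$. Let $\rho'$ be the one-qubit state evolved from $|0\rangle$, so that $\cos^2\theta\,\rho'=\langle0_2|\rho|0_2\rangle$. Let $\mu\ge P$ be the largest eigenvalue of $\rho$.

Then $\langle0_2|\rho|0_2\rangle$ is a matrix of rank at most one plus a positive matrix of trace at most $1-\mu$. So the smaller eigenvalue of $\rho'$ is at most $2(1-P)$, and
$$1-{\rm tr}\,\rho'^2\le4(1-P).\tag{15}$$
This transfers the lower bound.

For the upper bound we use two-frequency continuous decoupling, as in [14], but at a low frequency:
$$u(t)=e^{-i\Delta\sigma_xt/2}\,e^{-i\Delta\sigma_zt},\qquad\Delta=T^{-1/(\beta+2)}.$$
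On traceless matrices, $\mathcal R(t)$ is a product of rotations about perpendicular axes with frequencies $\Delta$ and $2\Delta$. It is periodic with mean zero, so its time integral is $O(1/\Delta)$.

The trace of $V_j$ contributes only a scalar phase to $v_j$. After removing it, one integration by parts in the equation for $v_j$ gives
$$|v_j(t)-1|\le C\lambda|V_j|\,(1+\lambda t|V_j|)/\Delta .$$
Proposition 1, (5) and (2) now give $\varepsilon(t)\le C\lambda^2[\Delta^{-2}+T\Delta^\beta+B(T)]\le C\Lambda(T)$. ∎

### 4.2. A prescribed read-out time

The loss can be made smaller if it is only required to be small at the final time.

**Theorem 3.** *Consider one qubit, with or without a spectator.*

*(a) If $1\le T\le c_0/\lambda$, every control and every pure state have $\varepsilon(T)\ge c\lambda^2B(T)$ for large $N$.*

*(b) For every finite $T>0$ there is a control, made of instantaneous pulses and a splitting that is switched on and off, with the following bounds for all pure states.*

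| $\beta$ | *bound on* $\varepsilon(T)$ | *number of pulses* |
|---|---|---|
| 2 | $C\lambda^2$ | *at most five* |
| 1 | $C_\kappa\lambda^{2-\kappa}$, *for any chosen* $\kappa\in(0,1)$ | *at most* $C_\kappa$ |
| 0 | $C\lambda$ | *at most five* |

Thus the best loss that can be guaranteed for every read-out time is of order $\lambda^2$, $\lambda^{2+o(1)}$ and $\lambda$ for $\beta=2,1,0$ respectively.

*Proof.* Part (a) follows from (12) and (15).

For (b) we use a spin echo. In each half, we first rotate the qubit into the unknown basis $s_j$, then switch on the splitting, and finally rotate back.

Put $b=\lambda V_j/\Delta$. Consider a free period of length $\tau/\Delta$, with $\tau$ bounded. By Proposition 1 with $u=1$, applied to pieces of length at most $1/\lambda$, it acts as $\bigoplus_je^{-iE_j\tau/\Delta}e^{-i\tau b}$ up to an error $O(\delta_n)$ in $\|\cdot\|_2$.

We need sequences of pulses and free periods that act in each block as
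$$w_{\rm in}=s(b)\,d+O(|b|^{n+1}),\qquad w_{\rm out}=d'\,s(b)^\dagger+O(|b|^{n+1}),\tag{16}$$
with diagonal unitaries $d,d'$ that may depend on $b$. For $n=1$, comparison with (13) shows that we may take
$$w_{\rm in}=z\,e^{-ib},\qquad w_{\rm out}=e^{-ib}z,\qquad z={\rm diag}(1,i).$$
For general $n$, Appendix C provides such sequences. All these matrices are unitary, so the error bounds in (16) hold for all $b$.

Apply $w_{\rm in}$, switch on the splitting for any length of time, and apply $w_{\rm out}$. Errors in products of contractions add. By Proposition 2, the result is within $C_n\delta_n$ of $\bigoplus_j\tilde d_j$, with diagonal contractions $\tilde d_j$. Now apply the pulse $\sigma_x$ and repeat the same sequence. Since
$$\tilde d_j\,\sigma_x\,\tilde d_j=(\det\tilde d_j)\,\sigma_x,$$
the total evolution is within $C_n\delta_n$ of an operator $\sigma_x\otimes O_{\rm e}$. By (2), $\varepsilon(T)\le C_n\delta_n^2$. For $n=1$ this uses five pulses.

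This covers every $T$ above the duration $C_n/\Delta$ of the four entry and exit sequences. For smaller $T$, take a sequence of positive duration that equals a scalar up to $O(|b|^{n+1})$, and rescale it to duration $T$. Appendix C provides one, by approximately inverting a free period. For $n=1$ we can use $\prod_{\nu=0}^3\sigma_\nu e^{-ib}\sigma_\nu$, which has four pulses. The same bound follows.

Finally, for $\beta=0,2$ choose $n=1$ and $\Delta=\lambda^{1/2}$. For $\beta=1$ choose $\Delta=\lambda^{1-\kappa}$ and $n=\lceil1/\kappa\rceil$. ∎

### 4.3. The separate environment Hamiltonian

Theorems 2 and 3 also hold for separate environments, with pulses counted per qubit. The channel on the second qubit is unital, because its environment is maximally mixed. It cannot increase the purity of the pair, so the lower bounds persist.

For the upper bounds, apply the same control to both qubits. The evolution is a tensor product, so the two errors add. The argument for (2) then applies with a larger constant.

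## 5. Bounds on concurrence

Start from a Bell state in either configuration, with maximally mixed environments. By unitality, both one-qubit marginals remain maximally mixed. Such a state is Bell diagonal up to local unitaries [15]. Its concurrence is therefore $\mathcal C=\max(0,2\mu-1)$, where $\mu$ is its largest eigenvalue [16].

Since $\mu^2\le P\le\mu$, every realization satisfies
$$1-P\le1-\mathcal C\le2(1-P).$$
For Bell pairs, all the bounds of section 4 thus hold for $1-\langle\mathcal C\rangle$ as well. No assumption that the state follows the Werner curve is needed.

## 6. Conclusions and outlook

At weak coupling, level repulsion determines how well a qubit can be protected in the model of [1]. A slow control fails to average out the diagonal blocks of the coupling, while a fast one drives transitions between levels. The best compromise gives the exponents $3/2$, $4/3$ and $1$. For one qubit a static splitting attains them at all times. An echo then stores an entangled pair for an arbitrary prescribed time, with loss $O(\lambda^2)$ in the unitary case.

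Some questions remain open. We have not shown that an entangled pair can attain (1) at all intermediate times when $T\gg1/\lambda$. The lower bound at a single read-out time is proved only for $T\le c_0/\lambda$, and for $\beta=1$ our upper bound matches it only in the exponent. We have not optimized constants or treated a joint environment.

## Appendix A. The remainder of the Born series

### A.1. Proof of Lemma 1

The map $\mathcal F$ is unitary on a space of dimension four. We have $f=\mathcal F^*e$ with $e=|1\rangle\langle0|$, which gives the first inequality in (6). For $\beta=0$ the rest is Plancherel's identity.

Let $\beta\ge1$. Since $m$ is comparable to $1-e^{-|\omega|^\beta}$, the quantity $\mathcal N_I[g]$ is comparable to
$$\iint_{\mathbb R^2}p_\beta(x-y)\,|g(x)1_I(x)-g(y)1_I(y)|^2\,dx\,dy .$$
If $|g|$ is constant, the pairs with exactly one point in $I$ contribute $2|g|^2\int p_\beta(x)\min(|x|,|I|)\,dx$. This increases with $|I|$ and is comparable to $|g|^2B(T)$ at $|I|=T$. For $g=f$ or $g=\mathcal F$ we obtain
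$$\mathcal N_I[g]\le C\,(D[g]+B(T)),\qquad\mathcal N_{[0,T]}[g]\ge c\,(D[g]+B(T)).\tag{A.1}$$

Write $\mathcal F=\mathcal S\mathcal R$ with $\mathcal SA=v_k^\dagger Av_j$. Then $\mathcal S(0)=1$, and $\mathcal S$ has Lipschitz constant $L=\lambda(|V_j|+|V_k|)$ in operator norm. By (4),
$$D[\mathcal F]\le2D[\mathcal R]+CTL^\beta .$$
Since $T\lambda^\beta\le1\le CQ$, this proves (6).

For (7), note that $\mathcal R$ acts on traceless Hermitian matrices as a rotation of $\mathbb R^3$. There $e=(e_1-ie_2)/\sqrt2$ with real orthonormal $e_1,e_2$. The difference $K=\mathcal R(x)^*-\mathcal R(y)^*$ of two rotations has two equal singular values and a third that vanishes. Hence $|Ke|\ge\|K\|_{\rm op}/\sqrt2$.

For small $c_0$, the event $LT\le1/2$ has probability at least $1/2$. On this event,
$$|f(x)-f(y)|\ge(2^{-1/2}-\tfrac12)\,\|K\|_{\rm op}-\min(2,L|x-y|),$$
so $D[\mathcal R]\le CD[f]+C$ by (4). As $\mathcal R$ is deterministic, $D[\mathcal R]\le C\langle D[f]\rangle+C$. Now (A.1) gives (7). ∎

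### A.2. The first two Born terms

For $I=[t_0,t_1]\subset[0,T]$, put
$$X_I=-i\lambda\int_I\tilde W,\qquad Y_I=-\lambda^2\iint_{t_0<\tau'<\tau<t_1}\tilde W(\tau)\tilde W(\tau') .$$
We claim that
$$\|X_I\|_2\le C\lambda\sqrt Q,\qquad\|Y_I\|_2\le C\lambda^2|I|\sqrt Q.\tag{A.2}$$
The first bound follows from (3) and (6) by averaging over $W$. For the second, we treat the off-diagonal and diagonal blocks of $Y_I$ separately.

*Off-diagonal blocks.* For $j\ne l$, the block $(Y_I)_{jl}$ is a sum over $k\ne j,l$ of terms bilinear in $W_{jk}$ and $W_{kl}$. These terms are orthogonal under the average over $W$. Each has mean square at most
$$C\lambda^4\Big|\iint_{\tau'<\tau}e^{i\omega\tau+i\omega'\tau'}\,\mathcal F_{jk}(\tau)\otimes\mathcal F_{kl}(\tau')\Big|^2,$$
where $\omega=E_j-E_k$, $\omega'=E_k-E_l$ and $\mathcal F_{jk}A=u_j^\dagger Au_k$. The three-point correlation function is bounded, by Appendix B. Plancherel's identity in $\omega$ and $\omega'$ therefore bounds the total contribution to $\|Y_I\|_2^2$ by $C\lambda^4|I|^2$.

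*Diagonal blocks.* We have $(Y_I)_{jj}=-\lambda^2\sum_{k\ne j}G_{jk}(E_j-E_k)$. With $w=\mathcal F_{jk}W_{jk}$,
$$G_{jk}(\omega)=\iint_{\tau'<\tau}e^{i\omega(\tau-\tau')}w(\tau)w(\tau')^\dagger=\int_0^{|I|}e^{i\omega x}\gamma_{jk}(x)\,dx,$$
where $|\gamma_{jk}|\le|I|\,|W_{jk}|^2$. Minkowski's inequality in $\tau$ gives
$$\Big(\int m\,|G_{jk}|^2\Big)^{1/2}\le|W_{jk}|^2\int_I\mathcal N_{[t_0,\tau]}[\mathcal F_{jk}]^{1/2}\,d\tau .$$
By (6), $\langle\int m|G_{jk}|^2\rangle\le C|I|^2Q$.

Given $V_j$, the functions $G_{jk}$, $k\ne j$, are independent, identically distributed, and independent of the spectrum. Split each into its conditional mean and its fluctuation. The fluctuations are orthogonal, so by (3) they contribute at most $C\lambda^4|I|^2Q$.

To the mean we apply Lemma 2 of Appendix B, entry by entry and for each fixed value of $V_j$. After averaging over $V_j$, it contributes at most $C\lambda^4|I|^2(Q+1)$. Since $Q\ge c$, this proves (A.2).

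### A.3. The higher orders

Suppose that $\|Y_I\|_2\le a|I|$ for all intervals $I\subset[0,T]$. We show that unitarity alone then gives
$$\|M(t)-1-X(t)\|_2\le Cat.\tag{A.3}$$
Together with (A.2) and $\lambda T\le1$, this proves Proposition 1.

Fix $I$, drop it from the notation, and put $\alpha=a|I|$. Since $X^2=Y+Y^\dagger$, the operator $Z=Y-X^2/2$ is anti-Hermitian, as is $X$. Moreover,
$$\|X\|_4^2\le2\alpha,\qquad\|Z\|_2\le\alpha .$$

Define the unitary $K_I=e^Xe^Z$. Then
$$K_I-1-X-Y=(e^X-1-X-\tfrac12X^2)+(e^Z-1-Z)+(e^X-1)(e^Z-1).$$
In $\|\cdot\|_{4/3}$, the three terms are bounded by constant multiples of $\|X\|_4^3$, $\|Z\|_2^{3/2}$ and $\|X\|_4\|Z\|_2$. For the middle term we used $|e^{ix}-1-ix|\le C|x|^{3/2}$. Using also $|e^{ix}-1|\le\sqrt{2|x|}$, we obtain
$$\|K_I-1\|_4\le C\alpha^{1/2},\quad\|K_I-1-X\|_2\le C\alpha,\quad\|K_I-1-X-Y\|_{4/3}\le C\alpha^{3/2}.\tag{A.4}$$

Label the earlier and later halves of $I$ by 1 and 2. Then $X=X_1+X_2$ and $Y=Y_1+Y_2+X_2X_1$. Also
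$$(K_2-1)(K_1-1)-X_2X_1=(K_2-1-X_2)(K_1-1)+X_2(K_1-1-X_1).$$
So (A.4) and Hölder's inequality give $\|K_I-K_2K_1\|_{4/3}\le C\alpha^{3/2}$.

Now subdivide $[0,t]$ dyadically and form the ordered product of the $K_I$. All factors are unitary, so passing from $2^n$ to $2^{n+1}$ intervals changes the product by at most $C2^n(2^{-n}at)^{3/2}$.

For each realization $\tilde W$ is bounded, so the products converge to $M(t)$. Dominated convergence and summation over $n$ give
$$\|M(t)-K_{[0,t]}\|_{4/3}\le C(at)^{3/2}.$$
A difference of unitaries has operator norm at most two. Hence
$$\|M(t)-K_{[0,t]}\|_2^2\le2^{2/3}\,\|M(t)-K_{[0,t]}\|_{4/3}^{4/3}\le C(at)^2 .$$
With the middle bound of (A.4), this proves (A.3). ∎

## Appendix B. Spectral correlation functions

Let $R_n$ be the correlation functions of the levels on $\Omega=[-N/2,N/2)$. For $\beta=0$ they are constants, at most one and tending to one.

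For $\beta=1,2$ we use Dyson's formulae [17, 18]. Put
$$S(x)=\frac{\sin\pi x}{N\sin(\pi x/N)},\qquad J(x)=-\frac1\pi\sum_{q=\frac{N+1}2,\frac{N+3}2,\dots}\frac{\sin(2\pi qx/N)}{q},$$
so that $J(x)=\int_0^xS-\frac12{\rm sgn}\,x$ for $|x|<N$. For $\beta=2$, $R_n=\det[S(x_a-x_b)]$. For $\beta=1$, $R_n$ is the quaternion determinant with kernel $\left(\begin{smallmatrix}S&S'\\J&S\end{smallmatrix}\right)(x_a-x_b)$.

The functions $S$, $S'$ and $J$ are uniformly bounded. Summation by parts in their Fourier series bounds them by $C\nu(x)$, where $\nu(x)=1/(1+{\rm dist}(x,N\mathbb Z))$. Expanding the determinants therefore gives
$$R_3(x,y,z)=1-\Gamma_2(x,y)-\Gamma_2(x,z)-\Gamma_2(y,z)+\Gamma_3(x,y,z),\tag{B.1}$$
with $|\Gamma_2(x,y)|\le C\nu(x-y)^2$ and $|\Gamma_3(x,y,z)|\le C\nu(x-y)\nu(x-z)$.

Both $R_2$ and $R_3$ are continuous and nonnegative, and vanish at $x=y$. For $\beta=1$, their first derivatives are uniformly bounded away from coincidences. For $\beta=2$, their second derivatives are uniformly bounded everywhere. Hence, for all three values of $\beta$,
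$$R_2(x,y),\ R_3(x,y,z)\le Cm(x-y).\tag{B.2}$$

As $N\to\infty$, $R_2$ tends to the usual bulk two-point function. For $\beta\ge1$, that function is continuous and positive away from zero, behaves as a positive multiple of $|x-y|^\beta$ near zero, and tends to one at infinity [18]. Translation invariance on the circle gives $r(\omega)=(1-|\omega|/N)_+R_2(\omega,0)$, with $R_2$ extended periodically. This proves (3).

**Lemma 2.** *If $G(\omega)=\int e^{i\omega x}\gamma(x)\,dx$ with $\gamma$ bounded and integrable, then*
$$\frac1N\Big\langle\sum_j\Big|\sum_{k\ne j}G(E_j-E_k)\Big|^2\Big\rangle\le C\Big(\int m|G|^2+\sup|\gamma|^2\Big).$$

*Proof.* Let $0\le\phi\le1$ be smooth, equal to one on $[-1,1]$ and supported in $[-2,2]$. It suffices to treat $G_0=\phi G$ and $G_1=(1-\phi)G$ separately. Expand the square. Terms with equal summation indices are bounded using (3). The others give
$$\frac1N\iiint_{\Omega^3}R_3(x,y,z)\,G_i(x-y)\,\overline{G_i(x-z)} .$$

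For $G_0$, both $y$ and $z$ lie within distance two of $x$. The inequality $2|ab|\le|a|^2+|b|^2$ and (B.2) give the bound $C\int m|G|^2$.

For $G_1$, put $\alpha_1=\|G_1\|_{L^2}\le(\int m|G|^2)^{1/2}$ and $\alpha_2=\sup|\gamma|$. The Fourier transform of $\phi$ is integrable, so that of $G_1$ is bounded by $C\alpha_2$. By Plancherel's identity, $h=G_1*1_\Omega$ obeys $\|h\|_{L^2}\le C\alpha_2\sqrt N$. Now insert (B.1).

- The constant term contributes at most $\|h\|_{L^2}^2/N\le C\alpha_2^2$. For $\beta=0$ this is the only term.
- The terms $\Gamma_2(x,y)$ and $\Gamma_2(x,z)$ contribute at most $C\alpha_1N^{-1}\int_\Omega|h|\le C\alpha_1\alpha_2$.
- The term $\Gamma_2(y,z)$ contributes at most $C\alpha_1^2$, because $\int_\Omega|\Gamma_2(y,z)|\,dz\le C$.
- The term $\Gamma_3$ contributes at most $C\alpha_1^2$, by Cauchy–Schwarz in $y$ and in $z$. ∎

## Appendix C. Composite pulses

This appendix is needed only for the case $\beta=1$ of Theorem 3(b). It uses the commutator method of composite pulses and ensemble control [19, 20].

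Let $b$ range over traceless Hermitian $2\times2$ matrices, since a trace only adds a phase. A *word* is a finite product $w(b)=\prod_lg_le^{-i\tau_lb}g_l^\dagger$ with fixed $g_l\in SU(2)$ and $\tau_l\ge0$.

**Lemma 3.** *Let $s$ be $SU(2)$-valued and smooth near zero, with $s(0)=1$. For every $n\ge1$, some word equals $s(b)+O(|b|^{n+1})$.*

*Proof.* Rotations span the real $3\times3$ matrices, and $-1$ is the sum of the three rotations by $\pi$ about the coordinate axes. So $\sum_l\tau_lg_lbg_l^\dagger$ can be any linear function of $b$. This settles $n=1$.

Assume the claim for $n$. Let $\mathcal K$ be the set of homogeneous $su(2)$-valued polynomials $q$ of degree $n+1$ for which some word equals $1+q+O(|b|^{n+2})$. Multiplying words and rescaling their durations shows that $\mathcal K$ is a convex cone.

Let $q_1$ and $q_2$ be homogeneous and $su(2)$-valued, of degrees $1$ and $n$. Choose words $w_1,w_2,w_1',w_2'$ that agree to order $n$ with $e^{q_1},e^{q_2},e^{-q_1},e^{-q_2}$. For each positive integer $k$,
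$$w_1^k\,w_2^k\,w_1'^k\,w_2'^k=1+k^2[q_1,q_2]+kq'+O(|b|^{n+2}).$$
Here $q'$ has degree $n+1$, comes from the inexact inverses, and does not depend on $k$.

Dividing by $k^2$ shows that the closure of $\mathcal K$ contains $\pm[q_1,q_2]$. These commutators span all homogeneous $su(2)$-valued polynomials of degree $n+1$. A dense convex subset of a finite-dimensional space is the whole space, so $\mathcal K$ contains every such polynomial. One further word therefore cancels the leading error of any approximation of order $n$. ∎
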